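# Estimating the size of a hidden population by cluster and link-tracing sampling: a short proof of the asymptotic properties of the estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Félix-Medina and Thompson (2004) introduced a design for estimating the size of a hidden population in which the people found at a random sample of sites name further members of the population. Adapting the work of Sanathanan (1972), Félix-Medina (2015) proved that the unconditional and conditional maximum likelihood estimators for this design are consistent and asymptotically normal. In this work we give a short, self-contained proof under the same hypotheses. An exact identity removes the population size from the unconditional score equation. Both estimators then solve conditional score equations, for two different groupings of the cells of one multinomial table, and a single first-order expansion gives all the limit laws. Consistency follows from a termwise inequality and a count of outcomes. We also show that the conditional estimators are jointly asymptotically normal, and we determine exactly when the two methods have different limits.

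## 1 Introduction

When no list of the members of a population exists, its size has to be inferred from those members who can be reached. Link-tracing designs reach more of them by following social contacts from an initial sample.

Félix-Medina and Thompson (2004) took the initial sample to be a cluster sample of gathering sites. They obtained maximum likelihood estimators of the size when all persons in a given portion of the population are equally likely to be named. Félix-Medina et al. (2015) allowed this probability to vary between persons, and derived an unconditional and a conditional maximum likelihood estimator (UMLE and CMLE).

Later, Félix-Medina (2015) established the consistency and asymptotic normality of both estimators for a general parametric model. His main result, Theorem 1, is proved by expanding the equations for the size and for the model parameter jointly. A second proof of the same kind treats the CMLE, and consistency is obtained from an information inequality and large deviation estimates. These arguments adapt those of Sanathanan (1972), who studied multinomial tables with an unobserved cell and whose paper is the closest earlier work. Fewster and Jupp (2009) derived the limit laws for binomial detectability models, and showed that there the two estimators of the size differ by a term of order one. Recently, Hjort (2026) outlined a brief derivation for the unconditional estimator from a Stirling approximation of the log-likelihood and its Hessian. That outline assumes two continuous derivatives, one more than is available here, and does not prove consistency.

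In this work we prove the limit theorems of Félix-Medina (2015), including those that he quotes from Sanathanan (1972). The only outside results we use are the multinomial central limit theorem and Slutsky's theorem. There are two simplifications.

First, identity (3.4) eliminates the size before any approximation is made. No joint expansion is then needed, and the UMLE and the CMLE become two cases of Lemma 1. Second, all the terms of a conditional log-likelihood have the same sign, so one inequality, (4.6), bounds it on the whole parameter space. Together with a count of outcomes, this gives consistency without approximating any factorial or binomial probability.

Several ingredients are borrowed. The factorization of the likelihood is Sanathanan's. Bounding its marginal factor by one, and locating the size by a likelihood ratio, are steps of Félix-Medina (2015). Identity (3.4) is a counterpart of the known relation between the Poisson and conditional likelihoods (Sandland and Cormack, 1984; Cormack and Jupp, 1991). Expanding the cell probabilities instead of the score is classical (Birch, 1964; Rao, 1973, Ch. 5), as is splitting the error of a conditional estimator of size into two uncorrelated parts (see Huggins, 1989). The count of outcomes comes from the method of types (Cover and Thomas, 2006, Ch. 11). Our contribution is the shorter argument built from these tools.

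The paper is organized as follows. Section 2 recalls the design. Section 3 presents the model, the likelihood and the estimators. Section 4 contains the theorems and their proofs, and Section 5 gives some final comments.

## 2 Link-tracing sampling design

A population of $\tau=\tau_1+\tau_2$ persons has two portions. The portion $U_1$, of size $\tau_1$, is partitioned into $N$ sites. The portion $U_2$, of size $\tau_2$, lies outside them. A simple random sample of sites $A_1,\dots,A_n$ is drawn without replacement, where $1\le n<N$. All the $M_l$ members of $A_l$ are observed, and we put $M=\sum_{l=1}^n M_l$.

A person outside $A_l$ is *linked* to $A_l$ if a member of $A_l$ names that person. Everyone with at least one link is observed, together with his or her location and links. This adds $R_1$ persons from the unsampled sites and $R_2$ persons from $U_2$.

## 3 Unconditional and conditional maximum likelihood estimators

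### 3.1 Probability models

We use the model of Félix-Medina (2015), holding the labels of the sampled sites fixed. The vector $(M_1,\dots,M_n,\tau_1-M)$ is multinomial with size $\tau_1$ and probabilities $(1/N,\dots,1/N,1-n/N)$. Given this vector, the link patterns of different persons are independent.

A person of $U_k$ outside the sampled sites has pattern $x\in\Omega=\{0,1\}^n$ with probability $\pi_x^{(k)}(\theta_k)$. A member of $A_l$ has pattern $x\in\Omega_{-l}$ with probability $\pi_x^{(A_l)}(\theta_1)$, where $\Omega_{-l}$ consists of the patterns with coordinate $l$ omitted. The parameters $\theta_k\in\Theta_k\subseteq\mathbb R^{q_k}$ do not depend on the $M_l$.

Classify the persons of $U_1$ by location and pattern together, and put

$$
p_x=(1-n/N)\,\pi_x^{(1)}\quad(x\in\Omega),\qquad
p_{(l,x)}=\pi_x^{(A_l)}/N\quad(1\le l\le n,\ x\in\Omega_{-l}).
\tag{3.1}
$$

When the mass functions of the two stages are multiplied, the factors $M_l!$ and $(\tau_1-M)!$ cancel. Hence the cell counts form one multinomial table with size $\tau_1$ and probabilities (3.1). The persons of $U_2$ form an independent multinomial table with size $\tau_2$ and probabilities $p_x=\pi_x^{(2)}$.

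We treat both tables at once. We write $\nu$ for the size $\tau_k$, $\theta\in\Theta$ for the parameter, and $K_c$ for the count in cell $c$. The only unobserved cell is $0\in\Omega$. The number of observed persons is $D=\nu-K_0$, which equals $M+R_1$ or $R_2$.

### 3.2 Likelihood function

For an integer $t\ge D$, the likelihood of a table is

$$
L(t,\theta)=\frac{t!}{(t-D)!\prod_{c\ne0}K_c!}\;p_0(\theta)^{t-D}\prod_{c\ne0}p_c(\theta)^{K_c}.
$$

Its score with respect to $\theta$, which makes sense for every real $t$, is

$$
S(t,\theta)=\sum_{c\ne0}K_c\nabla\ln p_c(\theta)+(t-D)\nabla\ln p_0(\theta).
\tag{3.2}
$$

A *grouping* is a partition of the cells in which $\{0\}$ is one of the groups. For a cell $c$ in a group $B$, let

$$
p_B=\sum_{d\in B}p_d,\qquad \tilde p_c=p_c/p_B,\qquad
\ell(\theta)=\sum_{c\neq0}K_c\ln\tilde p_c(\theta),
$$

with the conventions $0/0=0$, $\ln0=-\infty$ and $0\ln0=0$. Then

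$$
L(t,\theta)=C\,G(t,\theta)\,e^{\ell(\theta)}.
\tag{3.3}
$$

Here $C>0$ depends only on the data, and $G(t,\theta)\le1$ is the multinomial probability of the group totals, with $t-D$ as the total of $\{0\}$. We need two groupings.

- The *coarse* grouping puts all the observed cells in one group. Its group probabilities are $p_0$ and $1-p_0$.
- The *fine* grouping, used only for $U_1$, separates the cells $x\ne0$ from the cells $(l,x)$. Its group probabilities are $p_0$, $1-n/N-p_0$ and $n/N$. In this case $\tilde p_x=\tilde\pi_x:=\pi_x^{(1)}/(1-\pi_0^{(1)})$ for $x\neq0$, and $\tilde p_{(l,x)}=\pi_x^{(A_l)}/n$.

We mark them by the subscripts co and fi. Since $\ell_{\rm co}=\sum_{c\ne0}K_c\ln p_c-D\ln(1-p_0)$, subtracting its gradient from (3.2) gives

$$
S(t,\theta)=\nabla\ell_{\rm co}(\theta)+\left[t-\frac{D}{1-p_0(\theta)}\right]\nabla\ln p_0(\theta).
\tag{3.4}
$$

### 3.3 Estimators and regularity conditions

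The UMLE $(\hat\tau_k^{(U)},\hat\theta_k^{(U)})$ maximizes $L$. The CMLE $\hat\theta_k^{(C)}$ maximizes $\ell_{\rm fi}$ if $k=1$ and $\ell_{\rm co}$ if $k=2$, and

$$
\hat\tau_k^{(C)}=\left\lfloor D/[1-p_0(\hat\theta_k^{(C)})]\right\rfloor .
$$

Each estimator is a function of its own table, and ties may be broken in any way. These are the estimators of Félix-Medina (2015): up to additive constants, his $l_{(1)}$ is $\ln L$ and his $\ln(L_{11}L_0)$ is $\ell_{\rm fi}$. The total $\tau$ is estimated by $\hat\tau^{(U)}=\hat\tau_1^{(U)}+\hat\tau_2^{(U)}$ or by $\hat\tau^{(C)}=\hat\tau_1^{(C)}+\hat\tau_2^{(C)}$.

His regularity conditions, with his numbering, take the following form.

**(1)–(2)** The true value $\theta^*$ is an interior point of $\Theta$.

**(3)** Every $p_c(\theta^*)$ is positive.

**(4)** Every $p_c$ has first partial derivatives, and these are continuous near $\theta^*$.

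**(5)–(6)** For the grouping that defines the CMLE, let $H(\theta)=-\sum_{c\ne0}p_c(\theta^*)\ln\tilde p_c(\theta)$. Then

$$
\inf_{\|\theta-\theta^*\|>\delta}H(\theta)>H(\theta^*)\qquad\text{for every }\delta>0.
$$

Condition **(5)** refers to $U_1$ and condition **(6)** to $U_2$. The expressions displayed in the original conditions are $H(\theta)-H(\theta^*)$ divided by the positive constants $(1-n/N)[1-\pi_0^{(1)}(\theta_1^*)]$ and $1-\pi_0^{(2)}(\theta_2^*)$, respectively, so the two formulations are equivalent.

## 4 Asymptotic properties of the estimators

### 4.1 Basic assumptions and notation

We keep $n$ and $N$ fixed and let $\tau_k\to\infty$. Conditions **(1)–(4)** are assumed throughout. From now on a function written without an argument is evaluated at $\theta^*$. Expressions involving a consistent estimator of $\theta^*$ are considered on the event that it lies in a neighborhood where the $p_c$ are positive and continuously differentiable. The probability of this event tends to one.

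By the central limit theorem, the variables $\xi_c=\nu^{-1/2}(K_c-\nu p_c)$ converge jointly to a centered normal vector with covariances $p_c1_{\{c=d\}}-p_cp_d$. Put

$$
g=\nabla p_0,\qquad I=\sum_c\frac{\nabla p_c\nabla p_c'}{p_c},\qquad
h_c(\theta)=\nabla\ln\tilde p_c(\theta),\qquad J=\sum_cp_ch_ch_c' .
$$

The last two depend on the grouping, and $h_0(\theta)=0$. The $\tilde p_c(\theta)$ add to one on each group $B$, so differentiation gives

$$
\sum_{c\in B}p_c(\theta)h_c(\theta)=0\qquad\text{for all }\theta\text{ near }\theta^*.
\tag{4.1}
$$

For $c\in B$ we have $\nabla p_c=p_c(h_c+\nabla\ln p_B)$. Therefore (4.1) yields the usual information identities

$$
\sum_ch_c\nabla p_c'=J,\qquad I=J+\sum_B\frac{\nabla p_B\nabla p_B'}{p_B}.
\tag{4.2}
$$

Inserting the group probabilities of Subsection 3.2, we get

$$
J_{\rm co}=I-\Big(\frac1{p_0}+\frac1{1-p_0}\Big)gg',\qquad
J_{\rm fi}=I-\Big(\frac1{p_0}+\frac1{1-n/N-p_0}\Big)gg'.
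\tag{4.3}
$$

For estimators $\hat\nu$ and $\hat\theta$, let $W=\big(\nu^{-1/2}(\hat\nu-\nu),\ \nu^{1/2}(\hat\theta-\theta^*)\big)$. We will refer to the following two conditions.

**(i)** $\hat\theta\overset P\to\theta^*$.

**(ii)** $\hat\nu=D/[1-p_0(\hat\theta)]+o_p(\nu^{1/2})$.

### 4.2 Asymptotic distribution of approximate roots of a conditional score

**Lemma 1.** *Fix a grouping for which $J$ is nonsingular. If* (i) *and* (ii) *hold and $\nabla\ell(\hat\theta)=o_p(\nu^{1/2})$, then*

$$
W\overset D\to\Big(\frac{Y+g'T}{1-p_0},\ T\Big),
\tag{4.4}
$$

*where $Y\sim N(0,p_0(1-p_0))$ and $T\sim N(0,J^{-1})$ are independent. In particular, the first coordinate of the limit has variance*

$$
\sigma^2(J)=\frac{p_0}{1-p_0}+\frac{g'J^{-1}g}{(1-p_0)^2}.
$$

*Proof.* Let $T_\nu=\nu^{1/2}(\hat\theta-\theta^*)$. We use (4.1) at $\hat\theta$, and then the continuity of $h_c$, the differentiability of $p_c$ and (4.2):

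$$
\begin{aligned}
\nu^{-1/2}\nabla\ell(\hat\theta)
&=\sum_ch_c(\hat\theta)\Big\{\xi_c-\nu^{1/2}[p_c(\hat\theta)-p_c]\Big\}\\
&=\sum_ch_c\xi_c-[J+o_p(1)]\,T_\nu+o_p(1).
\end{aligned}
$$

The left side is $o_p(1)$ and $J$ is nonsingular, so $T_\nu=J^{-1}\sum_ch_c\xi_c+o_p(1)$. Because $\sum_cp_ch_c=0$, the vector $\sum_ch_c\xi_c$ has covariance matrix $J$, and its covariance with $\xi_0$ is $p_0h_0=0$. Hence $(-\xi_0,T_\nu)\overset D\to(Y,T)$.

Finally, $D=\nu(1-p_0)-\nu^{1/2}\xi_0$, so (ii) gives

$$
\frac{\hat\nu-\nu}{\nu^{1/2}}
=\frac{-\xi_0+\nu^{1/2}[p_0(\hat\theta)-p_0]}{1-p_0(\hat\theta)}+o_p(1)
=\frac{-\xi_0+g'T_\nu}{1-p_0}+o_p(1).\qquad\square
$$

### 4.3 Asymptotic multivariate normal distribution of estimators of $(\tau_k,\theta_k^*)$

**Theorem 1.** *For the table of $U_k$, $k=1$ or $2$, let $(\hat\nu,\hat\theta)$ satisfy* (i), (ii) *and*

**(iii)** $S(\hat\nu,\hat\theta)=o_p(\nu^{1/2})$.

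*If the matrix*

$$
\Sigma_k^{-1}=\begin{pmatrix}(1-p_0)/p_0&-g'/p_0\\-g/p_0&I\end{pmatrix}
$$

*is nonsingular, then $W\overset D\to N_{q_k+1}(0,\Sigma_k)$.*

*Proof.* By (3.4), conditions (i)–(iii) imply $\nabla\ell_{\rm co}(\hat\theta)=o_p(\nu^{1/2})$. By (4.3), for $w=(a,u)\in\mathbb R\times\mathbb R^{q_k}$,

$$
w'\Sigma_k^{-1}w=\frac{[(1-p_0)a-g'u]^2}{p_0(1-p_0)}+u'J_{\rm co}u .
\tag{4.5}
$$

The linear map $(a,u)\mapsto((1-p_0)a-g'u,\ u)$ is invertible, so $J_{\rm co}$ is nonsingular and Lemma 1 applies. The same map takes the limit (4.4) to $(Y,T)$. By (4.5), that limit therefore has density proportional to $\exp(-w'\Sigma_k^{-1}w/2)$. $\square$

For $k=1$ this is Theorem 1 of Félix-Medina (2015). Indeed, (3.1) gives $p_0=(1-n/N)\pi_0^{(1)}$, $g/p_0=\nabla\pi_0^{(1)}/\pi_0^{(1)}$ and

$$
I=\Big(1-\frac nN\Big)\sum_{x\in\Omega}\frac{\nabla\pi_x^{(1)}\nabla\pi_x^{(1)\prime}}{\pi_x^{(1)}}+I_A,\qquad
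I_A=\frac1N\sum_{l=1}^n\sum_{x\in\Omega_{-l}}\frac{\nabla\pi_x^{(A_l)}\nabla\pi_x^{(A_l)\prime}}{\pi_x^{(A_l)}},
$$

which are the entries of his matrix. The next result is his Theorem 2, with joint convergence added.

**Theorem 2.** *For the table of $U_1$, let $\hat\theta$ satisfy* (i) *and $\nabla\ell_{\rm fi}(\hat\theta)=o_p(\nu^{1/2})$. Suppose that*

$$
\Psi_1^{-1}=\Big(1-\frac nN\Big)\big(1-\pi_0^{(1)}\big)\sum_{x\in\Omega-\{0\}}\frac{\nabla\tilde\pi_x\nabla\tilde\pi_x'}{\tilde\pi_x}+I_A
$$

*is nonsingular. Then $\nu^{1/2}(\hat\theta-\theta^*)\overset D\to N_{q_1}(0,\Psi_1)$. If in addition $\hat\nu$ satisfies* (ii), *then $W$ has the normal limit* (4.4) *with $J=\Psi_1^{-1}$, and so $\nu^{-1/2}(\hat\nu-\nu)\overset D\to N(0,\sigma^2(\Psi_1^{-1}))$.*

*Proof.* Term by term, $\Psi_1^{-1}$ is the sum that defines $J_{\rm fi}$. Apply Lemma 1 to the fine grouping, taking $\hat\nu=D/[1-p_0(\hat\theta)]$ for the first assertion. $\square$

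### 4.4 Consistency of the UMLE and CMLE

**Theorem 3.** *Assume also* **(5)** *if $k=1$, or* **(6)** *if $k=2$. With probability tending to one, the UMLE and the CMLE exist and solve $S=0$ and $\nabla\ell=0$, respectively. Both satisfy* (i) *and* (ii), *and for both $\hat\tau_k/\tau_k\overset P\to1$.*

*Proof.* Take the grouping that defines the CMLE, and let

$$
E=\{\theta\in\Theta:\ \ell(\theta)\ge\ell(\theta^*)-3\ln\nu\},\qquad
\lambda=\min_{c\ne0}\frac{K_c}{\nu p_c}\overset P\to1 .
$$

Every $-\ln\tilde p_c(\theta)$ is nonnegative. So, when $\lambda>0$, all $\theta\in E$ satisfy

$$
\lambda H(\theta)\le-\frac{\ell(\theta)}{\nu}\le\frac{-\ell(\theta^*)+3\ln\nu}{\nu}.
\tag{4.6}
$$

The right side does not depend on $\theta$ and converges in probability to $H(\theta^*)$. By **(5)–(6)**, it follows that $\sup_{\theta\in E}\|\theta-\theta^*\|\overset P\to0$.

There are at most three groups, so the vector of group totals has at most $(\nu+1)^2$ possible values. Since $G(\nu,\theta^*)$ is the probability of the value that occurs,

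$$
\Pr\{G(\nu,\theta^*)<\nu^{-3}\}\le(\nu+1)^2\nu^{-3}\to0 .
$$

Outside this event, (3.3) and $G\le1$ show that $L(t,\theta)\ge L(\nu,\theta^*)$ implies $\theta\in E$. Clearly $\ell(\theta)\ge\ell(\theta^*)$ also implies $\theta\in E$.

Thus, with probability tending to one, both maximizations may be restricted to a small fixed closed ball around $\theta^*$, inside the neighborhood of Subsection 4.1. On this ball $\ell$ and each $L(t,\cdot)$ are continuous, and $p_0(\theta)\le b$ for some $b<1$. Only finitely many $t$ need be considered, because $L(t,\theta)\le t^Db^{t-D}\to0$ as $t\to\infty$. Hence both maxima are attained. The maximizing values of $\theta$ lie in $E$, which gives (i). They are interior to $\Theta$, which gives the score equations.

The CMLE satisfies (ii) by definition. For the UMLE, when $t>D$ the ratio

$$
\frac{L(t,\theta)}{L(t-1,\theta)}=\frac{t\,p_0(\theta)}{t-D}
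$$

is greater than one if $t<D/[1-p_0(\theta)]$, and less than one if $t>D/[1-p_0(\theta)]$. So a maximizing $t$ is within one of $D/[1-p_0(\theta)]$, and (ii) holds. Finally, (i), (ii) and $D/\nu\overset P\to1-p_0$ give $\hat\nu/\nu\overset P\to1$. $\square$

### 4.5 Asymptotic distributions of the UMLEs and CMLEs

Let $\sigma_{1U}^2=\sigma^2(J_{\rm co})$ and $\sigma_{1C}^2=\sigma^2(J_{\rm fi})$ for the table of $U_1$, and let $\sigma_2^2=\sigma^2(J_{\rm co})$ for the table of $U_2$.

**Theorem 4.** *Assume* **(1)–(6)**.

**(a)** *If $\Sigma_1^{-1}$ is nonsingular, the UMLE for $U_1$ satisfies $W\overset D\to N(0,\Sigma_1)$. The first coordinate of the limit has variance $\sigma_{1U}^2$.*

**(b)** *If $\Psi_1^{-1}$ is nonsingular, the CMLE for $U_1$ satisfies* (4.4) *with $J=\Psi_1^{-1}$. The first coordinate of the limit has variance $\sigma_{1C}^2$. We have $\sigma_{1C}^2>\sigma_{1U}^2$ if $\nabla\pi_0^{(1)}\ne0$, and otherwise the limits in* (a) *and* (b) *coincide.*

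**(c)** *If $\Sigma_2^{-1}$ is nonsingular, both estimators for $U_2$ satisfy $W\overset D\to N(0,\Sigma_2)$. The first coordinate of the limit has variance $\sigma_2^2$.*

**(d)** *Let $\tau_k/\tau\to\alpha_k$. Then $\hat\tau^{(U)}/\tau$ and $\hat\tau^{(C)}/\tau$ converge in probability to one. Under the hypotheses of* (a) *and* (c), *and of* (b) *and* (c), *respectively,*

$$
\frac{\hat\tau^{(U)}-\tau}{\tau^{1/2}}\overset D\to N(0,\alpha_1\sigma_{1U}^2+\alpha_2\sigma_2^2),\qquad
\frac{\hat\tau^{(C)}-\tau}{\tau^{1/2}}\overset D\to N(0,\alpha_1\sigma_{1C}^2+\alpha_2\sigma_2^2).
$$

*Proof.* By Theorem 3, both UMLEs meet the hypotheses of Theorem 1, and by (3.4) so does the CMLE for $U_2$. The CMLE for $U_1$ meets those of Theorem 2. This gives the limits in (a)–(c). Part (d) follows by adding the errors from the two independent tables.

It remains to compare the limits for $U_1$. By (4.3),

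$$
J_{\rm co}=J_{\rm fi}+\kappa gg',\qquad \kappa=\frac1{1-n/N-p_0}-\frac1{1-p_0}>0 .
$$

Under the hypothesis of (b) both matrices are therefore positive definite, and they are equal if $g=0$. If $g\neq0$, let $\gamma=g'J_{\rm fi}^{-1}g>0$. Then $J_{\rm co}J_{\rm fi}^{-1}g=(1+\kappa\gamma)g$, so $g'J_{\rm co}^{-1}g=\gamma/(1+\kappa\gamma)<\gamma$. Hence $\sigma_{1U}^2<\sigma_{1C}^2$. $\square$

**Remark 1.** Félix-Medina (2015, Subsection 4.5.2) observes that the CMLE for $U_1$ fails (iii), and concludes that it has no joint normal limit. Condition (iii) is only sufficient, and part (b) shows that the joint normal limit does exist.

**Remark 2.** The same subsection states that the two methods have different limits. When $\nabla\pi_0^{(1)}\neq0$ this holds for the size, by (b), and for the parameter, since $J_{\rm co}\ne J_{\rm fi}$. The proviso cannot be dropped. Take $n=2$, $0<\theta<1/2$ and

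$$
\pi^{(1)}_{00}=\pi^{(1)}_{11}=\tfrac14,\qquad \pi^{(1)}_{10}=\theta,\qquad \pi^{(1)}_{01}=\tfrac12-\theta,
$$

and let the $\pi^{(A_l)}$ be the corresponding marginal distributions. Then $H$ is strictly convex with its minimum at $\theta^*$, conditions **(1)–(5)** hold and $J_{\rm fi}>0$, but $g=0$.

## 5 Conclusions

The two estimators of $\tau_1$ differ, to first order, only in what they condition on. By (3.4), the UMLE behaves as the conditional estimator given the sum $M+R_1$, whereas the CMLE conditions on $M$ and $R_1$ separately. Because the sampling fraction $n/N$ is known, the division of the sum into these two parts carries information about $\theta_1$, and $\kappa gg'$ is the information that the CMLE gives up. In $U_2$ there is no such division, which explains why the two limits agree there.

Like the original results, ours concern a fixed number of sites whose sizes grow. If $n$ grows as well, the number of cells is unbounded, and both Lemma 1 and the convergence of $\lambda$ in Theorem 3 would require further assumptions.

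## References

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics* 35, 817–824.

Cormack, R. M. and Jupp, P. E. (1991). Inference for Poisson and multinomial models for capture-recapture experiments. *Biometrika* 78, 911–916.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Félix-Medina, M. H. (2015). Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: asymptotic properties of the estimators. arXiv:1506.06190.

Félix-Medina, M. H., Monjardin, P. E. and Aceves-Castro, A. N. (2015). Combining link-tracing sampling and cluster sampling to estimate the size of a hidden population in presence of heterogeneous link-probabilities. *Survey Methodology* 41, 349–376.

Félix-Medina, M. H. and Thompson, S. K. (2004). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations. *Journal of Official Statistics* 20, 19–38.

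Fewster, R. M. and Jupp, P. E. (2009). Inference on population size in binomial detectability models. *Biometrika* 96, 805–820.

Hjort, N. L. (2026). Counting the uncounted: How many were killed in Guatemala, 1978–1995? arXiv:2606.06571.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. *Biometrika* 76, 133–140.

Rao, C. R. (1973). *Linear Statistical Inference and Its Applications*, 2nd ed. Wiley.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics* 43, 142–152.

Sandland, R. L. and Cormack, R. M. (1984). Statistical inference for Poisson and multinomial models for capture-recapture experiments. *Biometrika* 71, 27–33.
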